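# Concave deformations of the spectrum in generalized random orthogonal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare mean field spin glasses whose coupling matrices have Haar distributed eigenvectors and a compactly supported limiting spectrum without outliers. Applying a nondecreasing concave function to the matrix increases the annealed entropy of metastable Ising states, strictly unless the function is affine on the spectrum. Hence, among randomly oriented and well conditioned sets of patterns, orthonormal ones maximize this entropy in the ferromagnetic Hopfield model and minimize it in the anti-ferromagnetic one. We also prove two quenched comparisons, for an arbitrary configuration space on the sphere. At equal annealed entropy, a concave deformation cannot lower the number of low energy states to exponential order. If the annealed free energy fails before the spectral instability, it still does so after any strictly increasing concave deformation.

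## 1. Introduction

Fully connected spin glasses with two spin interactions are believed to be of two kinds. The Sherrington–Kirkpatrick and Hopfield models freeze continuously. The random orthogonal model (ROM) [3] freezes like a structural glass and is almost a random energy model. One probe of this difference is the number of metastable states. Its average has been calculated for Gaussian couplings [4], for neural networks [5, 6] and for the ROM [7].

Cherrier, Dean and Lefèvre [1] studied the ROM in which a fraction $\alpha$ of the eigenvalues equal $1$ and the rest equal $-1$. This is a ferromagnetic Hopfield (FH) model with $\alpha N$ orthonormal patterns. It is also an anti-ferromagnetic one (AFH) with $(1-\alpha)N$ such patterns. From numerical solutions of saddle point equations they found that the entropies of metastable states obey

$$S^*_{\rm FH}(\alpha)\le S^*_{\rm ROM}(\alpha)\le S^*_{\rm AFH}(1-\alpha),\tag{1}$$

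where the outer terms refer to Gaussian patterns. They noticed that the models with more metastable states are those predicted in [2] to have a structural glass transition.

Rigorous counts have since been obtained for independent couplings [8]. For orthogonally invariant couplings the Ising free energy is known at high temperature [9], and recently at all temperatures [10]. Here we show that one operation on the spectrum lies behind both observations of [1], and we prove comparison theorems for it on general spectra.

The Hamiltonian is

$$H=-\tfrac12\sum_{ij}J_{ij}S_iS_j,\qquad J=O^T\Lambda O,$$

where $O$ is Haar distributed on $O(N)$ and $\Lambda$ is deterministic and diagonal. We assume throughout:

**(A)** The empirical eigenvalue distribution converges to a compactly supported law $\rho$ which is not a point mass. The largest distance from an eigenvalue to $\operatorname{supp}\rho$ tends to zero.

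Let $m$ be the mean of $\rho$ and $\lambda_+$ the top of its support. A *concave deformation* is a nondecreasing concave function $f:\mathbb R\to\mathbb R$ which is not constant on $\operatorname{supp}\rho$. Convex deformations are defined likewise. The matrix $f(J)$ satisfies (A), with the image law $f\rho$. The resulting order on laws is van Zwet's skewness order [11].

An Ising configuration is *metastable* if $S_i\sum_{j\ne i}J_{ij}S_j\ge0$ for every $i$. Let $N_{MS}$ be the number of such configurations.

**Theorem 1.** *The limit $S^*(\rho)=\lim N^{-1}\ln\mathbb E N_{MS}$ exists. For a concave deformation $S^*(f\rho)\ge S^*(\rho)$, and for a convex one $S^*(f\rho)\le S^*(\rho)$. Both inequalities are strict unless $f$ is affine on $\operatorname{supp}\rho$.*

Concavity is also necessary. A nondecreasing function which is not concave agrees on some three points with a convex deformation that is not affine there. It therefore lowers $S^*$ for a spectrum supported on those points.

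The next two results concern typical samples. Let $\mu_N$ be *any* deterministic probability measures on the unit sphere of $\mathbb R^N$. Ising spins correspond to the uniform measure on the points $x=S/\sqrt N$. Put

$$I_\rho(u)=\sup_\theta\ \tfrac12\int\ln\big(1-\theta(\lambda-u)\big)\,\rho(d\lambda),\tag{2}$$

the supremum being over those $\theta\ge0$ for which the argument of the logarithm is positive on $\operatorname{supp}\rho$. This is the large deviation rate of $\{x^TJx\ge u\}$ for a fixed unit vector $x$; see [12]. It increases continuously from $0$ to $\infty$ on $[m,\lambda_+)$. Let $u_\rho$ be its inverse and define

$$V_J(\kappa)=\mu_N\{x:\ x^TJx\ge u_\rho(\kappa)\}.$$

Thus $\mathbb EV_J(\kappa)=e^{-N\kappa+o(N)}$ for every spectrum, and $\kappa$ labels the energy levels by their annealed entropy.

**Theorem 2.** *Let $f$ be a concave deformation, and let $0<\kappa'<\kappa$ and $\varepsilon,C>0$. With probability tending to one,*

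$$V_{f(J)}(\kappa')\ \ge\ e^{-\varepsilon N}V_J(\kappa)-e^{-CN}.\tag{3}$$

*For a convex deformation the same holds with $J$ and $f(J)$ exchanged.*

A concave deformation therefore moves the model towards a random energy model, at every level down to the ground state. As in Slepian's inequality [13], we compare two random functions whose one point probabilities have been matched. The formula of [10] is increasing in the $R$-transform of $\rho$, which compares stronger couplings with weaker ones. Inequality (3) concerns only the shape of the spectrum, being unaffected by shifting or rescaling either matrix.

Finally let $Z(\beta)=\int e^{N\beta x^TJx/2}\mu_N(dx)$. We call $J$ *annealed at $\beta$* if $N^{-1}\ln(Z/\mathbb EZ)\to0$ in probability. Put

$$G_\rho(z)=\int\frac{\rho(d\lambda)}{z-\lambda},\qquad \beta_c(\rho)=\lim_{z\downarrow\lambda_+}G_\rho(z).$$

In the replica theory of [2] a continuous transition can occur only at the spectral instability $\beta_c$. An earlier failure of the annealed approximation is the mark of a structural glass.

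**Theorem 3.** *Let $f:\mathbb R\to\mathbb R$ be concave and strictly increasing, and let $z>\lambda_+$. If $f(J)$ is annealed at $G_{f\rho}(f(z))$, then $J$ is annealed at $G_\rho(z)$. In particular, if $J$ is not annealed at some positive $\beta<\beta_c(\rho)$, then $f(J)$ is not annealed at some positive $\beta<\beta_c(f\rho)$.*

We shall use concentration of Haar measure [14]. If $\Phi$ is $L$-Lipschitz on $SO(N)$ for the Hilbert–Schmidt norm, then

$$\mathbb P(|\Phi-\mathbb E\Phi|\ge t)\le2e^{-cNt^2/L^2}.\tag{4}$$

We apply this only to functions unchanged by reversing the sign of a row of $O$, and for these it also holds on $O(N)$.

## 2. Entropy of Metastable States

We first derive a real variational formula for $S^*$, and then differentiate it along a deformation.

Let $h$ denote differential entropy. Set $s(r)=-\infty$ for $r\le0$, and for $r>0$ set

$$s(r)=\ln2-\tfrac12\ln(2\pi e)+\max\{h(Y):\ Y\ge0,\ \mathbb EY=r,\ \operatorname{Var}Y\le1\}.\tag{5}$$

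The unique maximizer has a density $\varphi_r(y)\propto e^{\theta_1y-\theta_2y^2}$ on $[0,\infty)$ [15]. For $r\le1$ it is exponential, so $\theta_2=0$. For $r>1$ it is a truncated Gaussian of variance one, so $\theta_2>0$.

A translate of $\varphi_r$ to the right is admissible for the new mean but is not optimal. Hence $s$ is strictly increasing on $(0,\infty)$. A dilation gives $s(r')\ge s(r)-\ln(r/r')$ for $0<r'<r$, so $s$ is continuous. Also $s\le\ln2$ and $s(0^+)=-\infty$.

**Lemma 1.** *Let $\zeta$ be uniform on $\{\sum\zeta_i=0,\ \sum\zeta_i^2=N\}$. Fix $r,\varepsilon>0$ and an integer $k\ge0$. There is a constant $C$ such that, for large $N$,*

$$2^N\,\mathbb P(\zeta_i\ge-r\ \text{ for all } i>k)\le e^{N(s(r)+\varepsilon)},$$

$$2^N\,\mathbb P(-r\le\zeta_i\le C\ \text{ for all } i)\ge e^{N(s(r)-\varepsilon)}.$$

*Proof.* Let $X_i$ be independent Gaussians of mean $r$ and variance one, with empirical mean $\bar X$ and standard deviation $\hat\sigma$. We may take $\zeta_i=(X_i-\bar X)/\hat\sigma$, and then $\zeta$ is independent of $(\bar X,\hat\sigma)$. Where $(\bar X,\hat\sigma)$ is within $\delta$ of $(r,1)$, the density of $X$ is $(2\pi e)^{-N/2}e^{O(\delta)N}$.

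The event $\{r\le\bar X\le r+\delta,\ 1-\delta\le\hat\sigma\le1\}$ has probability tending to $1/4$. On it, $\zeta_i\ge-r$ implies $X_i\ge0$. If this holds for all $i>k$, then

$$\prod_{i>k}\varphi_r(X_i)\ge e^{-N(h(\varphi_r)+O(\delta)+o(1))}.$$

Indeed the omitted coordinates are $O(\sqrt N)$, and omitting them can only reduce the sum of squares. The set of such $X$ therefore has volume at most $e^{N(h(\varphi_r)+O(\delta)+o(1))}$. This proves the first bound.

For the second, choose $Y$ with values in a compact subset of $(0,\infty)$, mean $r$, variance exactly one, and $h(Y)\ge h(\varphi_r)-\varepsilon/2$. To construct it, truncate $\varphi_{r'}$ with $r'$ slightly below $r$, supply any missing variance by a small mass spread over a distant unit interval, and apply an affine map close to the identity. By the law of large numbers, typical sequences of independent copies of $Y$ fill a volume at least $e^{N(h(Y)-o(1))}$. For these sequences $(\bar X,\hat\sigma)\to(r,1)$, and so $-r\le\zeta_i\le C$. ∎

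For a probability measure $\nu$ on $\operatorname{supp}\rho$, let $a(\nu)$ and $b(\nu)$ be its mean and standard deviation. Let $D(\rho\|\nu)=\int\ln(d\rho/d\nu)\,d\rho$ be the relative entropy, which is infinite unless $\rho\ll\nu$.

**Lemma 2.** *The limit in Theorem 1 exists and equals*

$$S^*(\rho)=\max_\nu\Big\{s\Big(\frac{a(\nu)-m}{b(\nu)}\Big)-\tfrac12D(\rho\|\nu)\Big\}.\tag{6}$$

*Proof.* Adding a multiple of the identity to $J$ does not affect $N_{MS}$, so we take $\operatorname{Tr}\Lambda=0$ and $m=0$. By gauge invariance every configuration is metastable with the same probability as $\mathbf 1=(1,\dots,1)$.

Let $\omega=O\mathbf 1/\sqrt N$ and $\nu_N=\sum_i\omega_i^2\delta_{\lambda_i}$. Invariance under the rotations fixing $\mathbf 1$ gives

$$J\mathbf 1=a(\nu_N)\mathbf 1+b(\nu_N)\zeta,$$

with $\zeta$ as in Lemma 1 and independent of $\omega$. Hence

$$\mathbb EN_{MS}=2^N\,\mathbb P(a+b\zeta_i\ge J_{ii}\ \text{ for all } i).\tag{7}$$

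The measure $\nu_N$ obeys a large deviation principle with rate $\frac12D(\rho\|\nu)$ on measures carried by $\operatorname{supp}\rho$. This is standard (compare [16]). Partition the support into small cells with masses $\rho_j>0$ and $\rho$-null boundaries, and assign each eigenvalue to a nearest cell. The $\nu_N$-masses of the cells are Dirichlet distributed, with rate $\frac12\sum\rho_j\ln(\rho_j/\nu_j)$. Refining the partition gives the claim.

It remains to remove the diagonal in (7). Fix $\delta>0$. By (4), the sum of $k$ given diagonal entries is below $-k\delta$ with probability at most $2e^{-cNk\delta^2}$. For a large fixed $k$, fewer than $k$ entries are therefore below $-\delta$, except with probability $4^{-N}$. Thus

$$\mathbb EN_{MS}\le2^{-N}+2^NN^k\,\mathbb P\big(\zeta_i\ge-(a+\delta)/b\ \text{ for all } i>k\big).$$

The first term is negligible because $N_{MS}\ge1$.

For a lower bound, condition on $\omega$ and $\zeta$. This fixes $O$ on the plane spanned by $\mathbf 1$ and $\zeta$, and leaves it Haar distributed on the complement. If $\max|\zeta_i|\le C$, each coordinate vector has a projection $O(N^{-1/2})$ on this plane. Its image under $O$ is then within $O(N^{-1/2})$ of a uniform unit vector in a subspace of codimension two. By concentration on the sphere, $\max|J_{ii}|\le\delta$ with conditional probability tending uniformly to one. Thus, for large $N$,

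$$\mathbb EN_{MS}\ge2^{N-1}\,\mathbb P\big(\zeta_i\ge-(a-\delta)/b\ \text{ and }\ |\zeta_i|\le C\ \text{ for all } i\big).$$

Now combine the large deviation principle with Lemma 1. By monotonicity, the lemma is needed only on a finite grid of values of $r$. The upper and lower exponential rates are bounded by (6) with $a$ replaced by $a+\delta$ and $a-\delta$ respectively.

Since $N_{MS}\ge1$ and $s\le\ln2$, the upper maximum is attained in the compact set $\{D\le2\ln2\}$. There $b$ is bounded away from zero. Letting $\delta\to0$ proves (6). ∎

*Proof of Theorem 1.* Increasing affine maps do not change $S^*$, so suppose that $f$ is not affine on $\operatorname{supp}\rho$. The support then has at least three points. Put

$$f_t(\lambda)=(1-t)\lambda+tf(\lambda),\qquad v(\lambda)=f(\lambda)-\lambda.\tag{8}$$

For $t<1$ the map $f_t$ is an increasing bijection of $\mathbb R$. The slope of $v$ as a function of $f_t$ is $(f'-1)/(1-t+tf')$, which increases with $f'$. So $v$ is a concave function of $f_t$ if $f$ is concave, and a convex one if $f$ is convex.

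The proof of Lemma 2, applied to $f_t(J)$ with the same $\nu_N$, gives

$$S^*(f_t\rho)=\max_\nu\big\{s(r_t(\nu))-\tfrac12D(\rho\|\nu)\big\},\qquad r_t(\nu)=\frac{\nu(f_t)-\rho(f_t)}{b},$$

where $b$ is now the standard deviation of $f_t$ under $\nu$. Restricting to $\{D\le2\ln2\}$ shows that this is continuous in $t\in[0,1]$.

Fix $t\in(0,1)$ and a maximizer $\nu$. Let $r=r_t(\nu)>0$ and $\tau=(f_t-\nu(f_t))/b$, so that

$$\nu(\tau)=0,\qquad\nu(\tau^2)=1,\qquad\rho(\tau)=-r.$$

Replace $\nu$ by $(1+\epsilon\phi)\nu$, with $\phi$ bounded and $\nu(\phi)=0$. At $\epsilon=0$ the derivative of $-D$ is $\rho(\phi)$. That of $r_t$ is $\nu(\phi U)$, where

$$U=\tau-\tfrac r2(\tau^2-1).$$

Neither linear functional vanishes identically, since $\nu\ne\rho$ and $\tau$ takes at least three values on the support. As $s$ is increasing, they cannot both be positive at the same $\phi$. They are therefore negative multiples of each other, which means that

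$$d\rho=(1-\gamma U)\,d\nu\quad\text{for some }\gamma>0.\tag{9}$$

Now keep $\nu$ fixed and vary $t$. By (9),

$$b\,\partial_tr_t=\nu(v)-\rho(v)-r\,\nu(\tau v)=\nu(vQ),\qquad Q=\gamma U-r\tau.$$

The function $Q$ is a concave quadratic in $\tau$, positive at $\tau=0$, so it has two real roots. Moreover $\nu(Q)=0$ and $\nu(\tau Q)=-\rho(\tau)-r=0$. We may thus subtract from $v$ the affine function of $\tau$ which agrees with it at the two roots.

If $f$ is concave, the remainder is nonnegative between the roots and nonpositive outside, just as $Q$ is. It does not vanish on the whole support, because $f$ is not affine there. Hence $\nu(vQ)>0$. This sign argument is the cut criterion of Karlin and Novikoff [11].

It follows that $S^*(f_{t'}\rho)>S^*(f_t\rho)$ for all $t'$ slightly above $t$. A continuous function with this property at every $t\in(0,1)$ is strictly increasing on $[0,1]$. For convex $f$ we have $\nu(vQ)<0$, and the same argument applies with $t'$ slightly below $t$. ∎

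## 3. Spectral Weights of Typical Configurations

The proof above used the explicit form (9) of the weight which a state puts on each eigenvalue. We now find a property of this weight which holds in typical samples for any configuration space. Identities obtained from Haar rotations are also used in [10], together with ultrametricity. We need only a two replica identity.

Split the $N$ coordinates into $d$ blocks of sizes $N_j$, with $N_j/N\to\rho_j>0$. For a unit vector $x$ put

$$y=\sqrt N\,Ox,\qquad p_j=\frac1N\sum_{i\in\text{block }j}y_i^2.$$

For a continuous function $\Psi$ on the simplex define

$$F_N(\Psi)=\frac1N\ln\int e^{N\Psi(p)}\mu_N(dx).$$

If $\Psi$ is smooth, (4) shows that $F_N-\mathbb EF_N\to0$ almost surely. Also $F_N$ is $1$-Lipschitz in $\Psi$ for the uniform norm. Every subsequence thus has a further subsequence along which, almost surely, $F_N(\Psi)$ converges to a deterministic limit $F(\Psi)$ for all continuous $\Psi$. We work along such a subsequence.

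Bryc's theorem [17] states that on a compact space the existence of all these limits implies a large deviation principle. So the law of $p$ under $\mu_N$ almost surely obeys one, with a deterministic rate $-\Sigma$, and

$$F(\Psi)=\max_p\{\Psi(p)+\Sigma(p)\}.\tag{10}$$

**Lemma 3.** *Let $\Psi$ be smooth near the simplex and let $p^*$ be a maximizer in (10). Put $w_j=p_j^*/\rho_j$ and $\ell_j=2\partial_j\Psi(p^*)$. Then every $w_j$ is positive, and there is a nondecreasing convex function $g$ on $(-\infty,\max_j\ell_j]$ such that*

$$\frac1{w_j}=g(\ell_j)-\ell_j.\tag{11}$$

*Proof.* Subtracting $|p-p^*|^2$ from $\Psi$ makes $p^*$ the unique maximizer and leaves the $\ell_j$ unchanged. Let $\langle\cdot\rangle_0$ be the Gibbs measure proportional to $e^{N\Psi}\mu_N$. By the large deviation principle, it gives the complement of any neighborhood of $p^*$ a weight at most $e^{-cN}$ for large $N$. Label the blocks so that $\ell_d$ is the largest of the $\ell_j$.

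*Step 1: test blocks.* For a set $A$ of coordinates write $w_A=|A|^{-1}\sum_{i\in A}y_i^2$. Inside block $d$ choose a fixed number $M$ of disjoint test blocks $A$, each of size $n=\lceil N^{3/4}\rceil$. Given numbers $t_A>0$, let $\langle\cdot\rangle$ be the Gibbs measure with exponent

$$\mathcal H=N\Psi(p)-\frac n2\sum_At_Aw_A,$$

and put

$$\phi_N(t)=\frac1n\ln\big\langle e^{-\frac n2\sum t_Aw_A}\big\rangle_0,\qquad W=\sum_Aw_A.$$

Under $\mathbb E\langle\cdot\rangle_0$ the part of $y$ in block $d$ is rotationally invariant, with squared norm at most $N\le2N_d/\rho_d$ for large $N$. The even moments of a uniform vector of norm $\sqrt{N_d}$ are bounded by those of a standard Gaussian vector. Consequently

$$\mathbb E\langle e^{\rho_dnW/8}\rangle_0\le2^{Mn/2}.$$

Except with probability $e^{-n}$ we therefore have $\langle e^{\rho_dnW/8}\rangle_0\le e^{Cn}$. On this event Jensen's inequality bounds $\langle W\rangle_0$, and then gives $-C\le\phi_N\le0$, locally uniformly in $t$. So $\langle\cdot\rangle\le e^{Cn}\langle\cdot\rangle_0$ as measures.

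Under $\mathbb E\langle\cdot\rangle$ it follows that $p\to p^*$ in probability, because $n=o(N)$. It also follows that $W$ exceeds a large constant with probability at most $2e^{-n}$. As $W\le N/n$, all moments of $W$ stay bounded.

The functions $\mathbb E\phi_N$ are convex and locally bounded. Along a further subsequence they converge to a convex function $\phi$. By (4) the fluctuations of $\phi_N$ are $O(\sqrt N/n)=o(1)$. Choose $t$ in the dense set where $\phi$ is differentiable. Chernoff's bound, applied to small changes of $t_A$, then shows that $w_A\to-2\partial_A\phi(t)$ in probability.

*Step 2: rotations.* Call each of the following a group: a test block, the rest of block $d$, or one of the other blocks. For $i$ in a group $A$ we have $\partial\mathcal H/\partial y_i=L_Ay_i$. Here $L_A=2\partial_j\Psi(p)$ in block $j$, except that $L_A=2\partial_d\Psi(p)-t_A$ in a test block. By Step 1, $L_A$ converges to a constant $\ell_A$ and $w_A$ to a constant $\bar w_A$, with all moments. For the groups which are not test blocks these constants are $\ell_j$ and $w_j$.

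Take $i\in A$ and $k\in B$ in different groups. Multiply $O$ on the left by a rotation in the $(i,k)$ plane, so that $\dot y_i=y_k$ and $\dot y_k=-y_i$. This preserves Haar measure, so the derivative of $\mathbb E\langle y_iy_k\rangle$ vanishes. With $y'$ an independent replica,

$$\mathbb E\langle y_i^2-y_k^2\rangle=\mathbb E\big\langle(L_A-L_B)\,y_iy_k\,(y_iy_k-y_i'y_k')\big\rangle.$$

Let $c_A=|A|^{-1}\sum_{i\in A}y_iy_i'$, and let $\Gamma$ be a subsequential limit of the matrix $\mathbb E\langle c_Ac_B\rangle$. Averaging over $i$ and $k$ gives

$$\bar w_A-\bar w_B=(\ell_A-\ell_B)(\bar w_A\bar w_B-\Gamma_{AB}).\tag{12}$$

The matrix $\Gamma$ is positive semidefinite, and $|\Gamma_{AB}|\le\bar w_A\bar w_B$ by the Cauchy–Schwarz inequality. If one $\bar w_B$ vanished, then by (12) all would, contrary to $\sum\rho_jw_j=1$. We may therefore set

$$g_A=\ell_A+\frac1{\bar w_A},\qquad K_{AB}=\frac{\Gamma_{AB}}{\bar w_A\bar w_B}.$$

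Equation (12) becomes

$$g_A-g_B=(\ell_A-\ell_B)K_{AB},\qquad K\succeq0,\quad|K_{AB}|\le1.\tag{13}$$

In particular $g_A$ is a $1$-Lipschitz function of $\ell_A$.

*Step 3: filling the half line.* For each large integer $q$ take $M=q^2$ test blocks, with the $t_A$ within $q^{-2}$ of $1/q,2/q,\dots,q$. Extend the function given by (13) to a $1$-Lipschitz function on $(-\infty,\ell_d]$. Its value at $\ell_j$ is $\ell_j+1/w_j$ for every $q$. Along a subsequence of $q$ these functions converge locally uniformly to a function $g$ satisfying (11).

Write $g[\ell,\ell']=(g(\ell)-g(\ell'))/(\ell-\ell')$. Taking Riemann sums over the test blocks in (13), and using $|K_{AB}|\le1$ near the diagonal, we obtain

$$\iint\chi(\ell)\chi(\ell')\,g[\ell,\ell']\,d\ell\,d\ell'\ge0\tag{14}$$

for every continuous $\chi$ of compact support in $(-\infty,\ell_d)$.

This is Löwner's condition for operator monotonicity [18]. On a left half line it implies convexity, by the following classical argument. Property (14) is preserved by mollifying $g$ and by adding $\epsilon\ell$. For smooth $g$ it gives

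$$g'\ge0,\qquad g[\ell,\ell']^2\le g'(\ell)g'(\ell').$$

So we may assume that $g$ is smooth with $g'>0$. For $\ell<\ell'$,

$$\frac{\partial}{\partial\ell}\,\frac1{g(\ell')-g(\ell)}\ \ge\ \frac1{g'(\ell')(\ell'-\ell)^2}.$$

Integrating from $-\infty$ to $\ell$ and dropping the nonnegative boundary term gives $g[\ell,\ell']\le g'(\ell')$. Thus $g[\ell,\ell']$ is nondecreasing in $\ell'>\ell$, and $g$ is convex. ∎

## 4. Density of States and the Glass Transition

Theorem 2 follows from the convexity of $g$, and Theorem 3 from its monotonicity. In both proofs we use a smooth family $\Psi_t$. By (10), $F(\Psi_t)$ is Lipschitz in $t$. Wherever it is differentiable, its derivative equals $\partial_t\Psi_t(p^*)$ for any maximizer $p^*$. It suffices to work along the subsequences of Section 3, since every subsequence contains one of them.

*Proof of Theorem 2.* We begin with the properties of (2). It vanishes for $u\le m$ by Jensen's inequality, and is positive for $u>m$. The substitution $z=u+1/\theta$ shows that it is finite and convex for $u<\lambda_+$. The choice $\theta=1/(2(\lambda_+-u))$ shows that it diverges as $u\uparrow\lambda_+$, and it is infinite for $u\ge\lambda_+$. The integrand is monotone in $\lambda-u$, so moving all eigenvalues by at most $\delta$ changes $u_\rho(\kappa)$ by at most $\delta$.

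Suppose first that $\Lambda$ takes fixed values $\lambda_1<\dots<\lambda_d$, and that $f$ is concave and strictly increasing. Use the eigenspaces as blocks. Define $f_t$ and $v$ by (8), and put $\lambda_j^t=f_t(\lambda_j)$ and $I_t=I_{f_t\rho}$.

Let $u$ lie strictly between the mean of $f_t\rho$ and $\lambda_d^t$. The supremum in (2) is then attained at a unique nondegenerate interior point $\theta>0$, so $I_t(u)$ is smooth in $(t,u)$. Define the annealed weights by

$$1/\tilde w_j=1-\theta(\lambda_j^t-u).$$

Stationarity in $\theta$ gives $\sum\rho_j\tilde w_j=1$ and $\sum\rho_j\tilde w_j\lambda_j^t=u$. It follows that

$$\partial_uI_t=\frac\theta2,\qquad\partial_tI_t=-\frac\theta2\sum_j\rho_j\tilde w_j\,v(\lambda_j).$$

Let $\psi$ be smooth and nondecreasing, equal to $-C$ on $[0,\kappa']$ and to $0$ on $[\kappa,\infty]$. Then

$$\Psi_t(p)=\psi\Big(I_t\Big(\sum_jp_j\lambda_j^t\Big)\Big)$$

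is smooth. At a maximizer with $\psi'=0$ we have $\partial_t\Psi_t=0$. At a maximizer with $\psi'>0$, taking $u=\sum p_j^*\lambda_j^t$, we have $\ell_j=\psi'\theta\lambda_j^t$ and

$$\partial_t\Psi_t(p^*)=\frac{\psi'\theta}2\sum_j\rho_j\,v(\lambda_j)\,(w_j-\tilde w_j).\tag{15}$$

By Lemma 3, $1/w_j-1/\tilde w_j$ is a convex function of $\lambda_j^t$. The indices with $w_j>\tilde w_j$ are therefore consecutive. If there are none then $w=\tilde w$, since the two weights have the same total mass. Otherwise choose an interval which contains exactly the corresponding $\lambda_j^t$.

The weights $w$ and $\tilde w$ have the same mass and the same mean. So in (15) we may subtract from $v$, viewed as a concave function of $f_t$, its chord over this interval. Every term is then nonnegative. Hence $F(\Psi_1)\ge F(\Psi_0)$.

Our choice of $\psi$ gives

$$e^{NF_N(\Psi_0)}\ge V_J(\kappa),\qquad e^{NF_N(\Psi_1)}\le V_{f(J)}(\kappa')+e^{-CN},$$

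which proves (3) in this case.

In general, (A) allows us to round the eigenvalues, within $\delta$, to finitely many values with positive limiting frequencies. We also replace $f(\lambda)$ by $f(\lambda)+\delta\lambda$. This changes both matrices by $O(\delta)$ in norm, and the functions $u_\rho$ and $u_{f\rho}$ by $O(\delta)$. Apply the case already proved at two levels strictly between $\kappa'$ and $\kappa$. As $u_\rho$ and $u_{f\rho}$ are strictly increasing, (3) follows for small $\delta$. If $f$ is convex, apply the same argument to the inverse of $f(\lambda)+\delta\lambda$, which is concave. ∎

*Proof of Theorem 3.* Define

$$\mathcal L_z(J)=\frac1N\ln\int\det(z-J)^{1/2}\,(z-x^TJx)^{-N/2}\,\mu_N(dx).$$

As a function of $Ox$, the integrand is a probability density relative to the uniform measure on the sphere. It is the density of the direction of a centered Gaussian vector with covariance $(z-\Lambda)^{-1}$. Markov's inequality therefore gives $\mathcal L_z\le o(1)$ in probability.

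We claim that $J$ is annealed at $\beta=G_\rho(z)$ if and only if $\mathcal L_z(J)\to0$ in probability. Put $X=\beta(z-x^TJx)$ and $B=\det(\beta(z-J))^{1/2}$. The integrand above is $BX^{-N/2}$, while $Z(\beta)$ is a deterministic multiple of

$$\tilde Z=\int Be^{N(1-X)/2}\,d\mu_N.$$

The second integrand is at most the first, and the two agree within a factor $e^{O(\delta^2)N}$ when $|X-1|\le\delta$. Under the Gaussian law just described, $|X-1|>\delta$ has exponentially small probability. Hence $\mathbb E\tilde Z=e^{o(N)}$. By Markov's inequality, the region $|X-1|>\delta$ contributes an exponentially small amount to either integral, with probability tending to one. This proves the claim.

It is now enough to show that, in probability,

$$\mathcal L_{f(z)}(f(J))\le\mathcal L_z(J)+o(1).\tag{16}$$

Rounding the eigenvalues within $\delta$ changes both sides by $O(\delta)$, so we may assume a finite spectrum $\lambda_1<\dots<\lambda_d$. Put

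$$\Delta_j=(z-\lambda_j)^{1-t}\big(f(z)-f(\lambda_j)\big)^t,\qquad\Psi_t(p)=\tfrac12\sum_j\rho_j\ln\Delta_j-\tfrac12\ln\sum_jp_j\Delta_j.$$

The two sides of (16) converge to $F(\Psi_1)$ and $F(\Psi_0)$. At a maximizer, $\ell_j=-\Delta_j/\sum_kp_k^*\Delta_k$ increases with $j$, and

$$\partial_t\Psi_t(p^*)=\tfrac12\sum_j\rho_j\,(1+\ell_jw_j)\,\ln\frac{f(z)-f(\lambda_j)}{z-\lambda_j}.$$

The logarithm is nonincreasing in $j$, by concavity. The numbers $1+\ell_jw_j$ have $\rho$-mean zero. By Lemma 3 they equal $w_jg(\ell_j)$, so they change sign at most once, from negative to positive. The sum is therefore nonpositive, which gives (16). ∎

## 5. Hopfield Models and the ROM

Take $\alpha N$ patterns $\xi^\mu$, with $0<\alpha<1$, and rotate them all by one Haar matrix. Their lengths and mutual angles are otherwise free, provided that the spectrum of their Gram matrix converges, without outliers, to a law compactly supported in $(0,\infty)$. Let $J_{ij}=\pm\sum_\mu\xi_i^\mu\xi_j^\mu$.

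**Corollary 1.** *With the plus sign $S^*\le S^*_{\rm ROM}(\alpha)$. With the minus sign $S^*\ge S^*_{\rm ROM}(1-\alpha)$. Equality holds only if the limiting Gram spectrum is a single point. Moreover $S^*_{\rm ROM}(\alpha)$ is strictly increasing in $\alpha$.*

*Proof.* For small $c>0$, orthonormalizing the patterns applies $\min(\lambda/c,1)$ to $J$ in the first case and $\max(\lambda/c,-1)$ in the second. These functions are concave and convex respectively, so Theorem 1 applies.

For $\alpha<\alpha'$, consider the law with masses $1-\alpha'$, $\alpha'-\alpha$ and $\alpha$ at the points $0$, $1$ and $2$. Up to an affine map, the convex function $\max(\lambda,1)$ turns it into the ROM with parameter $\alpha$. The concave function $\min(\lambda,1)$ turns it into the ROM with parameter $\alpha'$. ∎

Gaussian patterns satisfy our hypothesis almost surely. This proves (1) with strict inequalities, the Hopfield averages being taken at fixed typical eigenvalues. The same deformations can be used in Theorem 2. It then shows that the ROM comes closer to a random energy model as $\alpha$ grows, as predicted in [2].

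The "dreaming" rule [19] interpolates between the Hebb matrix $J$ and the projector through multiples of $J_t=J(1+tJ)^{-1}$. It was designed to suppress spurious memories. However, for $t'>t$ we have $J_{t'}=J_t(1+(t'-t)J_t)^{-1}$, which is a strictly concave function of $J_t$. For Gaussian patterns without self-couplings, the annealed entropy of metastable states thus strictly *increases* with the dreaming time.

Formula (6) also gives the limit $\alpha\to0$, which was left open in [1].

**Corollary 2.** *As $\alpha\to0$,*

$$S^*_{\rm ROM}(\alpha)=\frac\alpha2\Big[\ln\frac2{(\pi-2)\alpha}-1+o(1)\Big].$$

*Proof.* Write $s(r)=\frac12\ln(1+r^2)-R(r)$. Give $Y$ in (5) a random sign and compare its entropy with that of a Gaussian. This shows that $R\ge0$, with equality exactly when $r^2/(1+r^2)=2/\pi$.

If $\nu$ gives mass $q$ to the upper eigenvalue, then $r=(q-\alpha)/\sqrt{q(1-q)}$. The expression maximized in (6) becomes

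$$\tfrac12\Big[\ln\Big(1-2\alpha+\frac{\alpha^2}q\Big)+\alpha\ln\frac q{1-q}-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)\Big]-R(r).$$

Since $S^*\ge0$, a maximizer has $s(r)\ge0$ and $D\le2\ln2$. So $q$ stays in a compact subset of $(0,1)$ as $\alpha\to0$. The bracket then tends to zero, which forces $R(r)\to0$ and $q\to2/\pi$. Dropping $R$ and expanding the bracket gives the upper bound. Choosing $q$ so that $R(r)=0$ gives the matching lower bound. ∎

Gardner's calculation for the FH model gives $\frac\alpha2[\ln(2/\pi\alpha)-1]$ [5]. The difference amounts to a factor $\sqrt{\pi/(\pi-2)}\approx1.66$ per pattern.

Finally, Theorem 2 places the ground state in a window of annealed entropies which does not depend on the spectrum.

**Corollary 3.** *For Ising spins and any spectrum satisfying (A), in probability,*

$$u_\rho\Big(\tfrac12\ln\frac\pi{\pi-2}\Big)-o(1)\ \le\ \max_S\frac{S^TJS}N\ \le\ u_\rho(\ln2)+o(1).$$

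*Proof.* The upper bound is a union bound.

For the lower bound, fix $\delta>0$. Move the largest $\alpha N$ eigenvalues to $\lambda_++\delta$, and lower any other eigenvalue above $\lambda_+$ to $\lambda_+$. For small $\alpha$ and large $N$ this changes $J$ by at most $2\delta$ in norm. The projector $P$ onto the top eigenspace is a convex deformation of the new matrix.

Taking for $S$ the signs of one eigenvector in this space gives $S^TPS/N\ge2/\pi-o(1)$. For $P$ the rate (2) at $u=2/\pi$ is

$$\frac\alpha2\ln\frac{\alpha}{2/\pi}+\frac{1-\alpha}2\ln\frac{1-\alpha}{1-2/\pi},$$

which tends to $\frac12\ln\frac\pi{\pi-2}$ as $\alpha\to0$. At any level $\kappa$ below this rate we have $V_P(\kappa)\ge2^{-N}$ with probability tending to one. Apply the convex case of Theorem 2 with $C>\ln2+\varepsilon$. Then let $\alpha\to0$ and $\delta\to0$. ∎

For the ROM with $\alpha=1/2$ one has $I_\rho(u)=-\frac14\ln(1-u^2)$. Its ground state energy per spin therefore lies asymptotically between $-0.4842$ and $-0.4658$.

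## 6. Conclusions

The effect of orthonormality found in [1] is an instance of a general rule for spectra satisfying (A). Making the spectrum more concave raises the annealed entropy of metastable states. It also brings the quenched density of states closer to the annealed one. When the deformation is strictly increasing, it preserves a glass transition that precedes the spectral instability.

These facts have a common origin in the reciprocal of the weight which a configuration puts on an eigenvalue. For the metastable states that dominate the average this reciprocal is the convex quadratic (9). For Gibbs states on any configuration space it is the convex function (11).

Two limits of these results should be kept in mind. Theorem 1 concerns the average number of metastable states, the quantity calculated in [1]. Theorem 3 concerns the failure of the annealed free energy, and does not establish a jump of the overlap.
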